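# The average stationary policy of a long-horizon Markov decision process is hard to evaluate exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The policy average problem asks whether the deterministic stationary policies of a process have positive performance on average. Mundhenk, Goldsmith and Lusena showed that it is PP-complete for partially-observable Markov decision processes (POMDPs) when the horizon is the number of states. We ask how far this extends to a horizon given in binary, or to an infinite horizon with the discount factor given in the input. Our lower bounds hold for fully-observable processes with two actions and rewards of both signs. The binary-horizon problem is many-one hard for $\mathrm{P^{NP}}$, so it is not in PP unless $\mathrm{P^{NP}}\subseteq\mathrm{PP}$. Both problems are polynomial-time Turing equivalent to finding the sign of an exponential sum of straight-line programs, and both are Turing hard for PosSLP and BitSLP. We also show that both lie in $\mathrm{BPP^{PP}}$, even for POMDPs. Consequently BitSLP is equivalent to #P under randomized Turing reductions.

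## 1 Introduction

Suppose that a plant is run by a lookup table, which assigns a command to each sensor reading. The table is filled in at random, once, and the plant then runs for a very long time. Should its owner expect a profit? With perfect sensors and discounted profits, linear programming finds the *best* table in polynomial time. We show that the question about a *random* table is hard enough to simulate exact arithmetic on integers with exponentially many digits.

The plant is a Markov decision process, and the table is a stationary policy. The question is the *policy average problem* of Mundhenk, Goldsmith and Lusena [14], who proved it PP-complete for POMDPs with a short horizon. Membership in PP rests on the fact that all policies then have performances with one short common denominator. This fails for long horizons. Under discounting each performance is still a short fraction, but there may be exponentially many different denominators.

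We prove the following for the binary-horizon and discounted average problems. The lower bounds need only fully-observable processes with two actions. They use rewards of both signs, and the discount factor is part of the input.

- The binary-horizon problem is $\mathrm{P^{NP}}$-hard under many-one reductions (Theorem 3.3). Extending the PP bound of [14] to it would give $\mathrm{P^{NP}}\subseteq\mathrm{PP}$, which fails relative to an oracle [6].
- Both problems are Turing equivalent to finding the sign of an exponential sum of straight-line programs. They are Turing hard for PosSLP and BitSLP, which ask for the sign and for a given bit of the integer computed by such a program (Theorem 4.3).
- A discounted average can be positive and yet doubly exponentially small (Corollary 4.4).
- Both problems are in $\mathrm{BPP^{PP}}$, even for POMDPs (Theorem 5.1). So the classification of [14] survives if randomized Turing reductions are allowed.

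We know of no earlier treatment of the long-horizon average problems. Abel et al. [1] prove hardness of counting the policies whose discounted performance lies below a threshold. Balaji et al. [5] show that finding optimal actions for a binary horizon is EXP-complete. Etessami and Yannakakis [7] prove PosSLP-hardness for recursive Markov chains, where recursion supplies repeated squaring. Our discounted processes have no such mechanism, and the long numbers arise only through cancellation between policies.

PosSLP and BitSLP were introduced by Allender et al. [4], who placed PosSLP in $\mathrm{PH^{PP^{PP}}}$ and showed that BitSLP is #P-hard. The best bound for BitSLP known to us is $\mathrm{PH^{PP^{PP^{PP}}}}$ [3]. Our lower and upper bounds together put both problems in $\mathrm{BPP^{PP}}$. We recall, but could not check, that a recent preprint of Meiburg [13] announces this bound for PosSLP, and we claim no priority for that consequence.

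Several ingredients are borrowed. Interpolation in counting reductions goes back to Valiant [17]. Modular coefficients of arithmetic circuits are computed with counting oracles in [10, 11]. Small integrals of integer polynomials come from elementary prime number theory [15], and approximating constants by integer polynomials is classical [9]. The search in Section 5 adapts Nisan's protocol for threshold gates [16].

Section 2 gives the definitions. Section 3 constructs the processes, Section 4 reduces arithmetic to them, and Section 5 proves the upper bound.

## 2 Definitions and Preliminaries

All reductions run in polynomial time, and they are deterministic unless stated otherwise. Numbers are written in binary.

### 2.1 Processes and Averages

A POMDP $M$ has finite sets of states, actions and observations, an initial state, rational transition probabilities, and an integer reward for each state and action. Each state determines an observation. An *MDP* is a POMDP in which the observation is the state itself. A *policy* always means a deterministic stationary policy, that is, a map from observations to actions.

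Let $r_i$ be the reward received at time $i\ge0$. Draw a policy uniformly at random and follow it forever. Define
$$\mathrm{ave}(M,H)=\mathbf E\sum_{i<H}r_i,\qquad \mathrm{ave}_\gamma(M)=\mathbf E\sum_{i\ge0}\gamma^ir_i .$$
The *binary-horizon average problem* asks, given $M$ and $H$, whether $\mathrm{ave}(M,H)>0$. The *discounted average problem* asks, given $M$ and a rational $\gamma\in(0,1)$, whether $\mathrm{ave}_\gamma(M)>0$. In our finite-horizon constructions all probabilities are binary fractions, as in [14].

### 2.2 Sums and Programs

GapP is the class of functions $g(u)=\sum_w h(u,w)$, where $w$ ranges over strings of polynomial length and $h$ is an integer-valued polynomial-time function. It is closed under products and under such exponential sums, and its functions can be computed with a PP oracle [8].

A *fraction sum of size $n$* is a Boolean circuit with at most $n$ inputs and gates which, on input $x$, outputs integers $p(x),q(x)$ with $|p(x)|<2^n$ and $0<q(x)<2^n$. Its value is
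$$S=\sum_x p(x)/q(x).$$
If $S\ne0$, then $|S|\ge2^{-n2^n}$. The problem FracSum asks whether $S>0$. It is PP-hard already for $q=1$.

A *straight-line program* starts from $1$ and possibly some variables, and applies $+$, $-$ and $\times$ to earlier results. For a program without variables that computes $Y$, PosSLP asks whether $Y>0$, and BitSLP asks for the bit of $|Y|$ in a given position. For a program $C$ with $n$ variables, SumSLP asks whether $\sum_{x\in\{0,1\}^n}C(x)>0$.

## 3 Average problems for fully-observable processes

The reductions in [14] use observations to consult one policy bit at many states. An MDP cannot do this. We rely instead on the fact that a stationary policy repeats its choices whenever the process returns.

A *loop of period $L\ge2$* is a two-action MDP without rewards that has two *hub* states $\oplus$ and $\ominus$. From either hub, the next visit to a hub occurs after exactly $L$ steps. We call these steps a *round*. The *ratio* of the loop under a policy is
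$$\lambda=\Pr[\oplus\to\oplus]-\Pr[\ominus\to\oplus],$$
where the probabilities refer to one round. Under a uniformly random policy, $\lambda$ is a random variable.

**Lemma 3.1** *Given loops of period $L$ with ratios $\lambda_1,\dots,\lambda_k$, and rationals $\alpha_1,\dots,\alpha_k$, one can compute in polynomial time a two-action MDP $M$ and a rational $C>0$ such that, for all $h$ and $\gamma$,*
$$\mathrm{ave}(M,1+hL)=C\sum_i\alpha_i\,\mathbf E\sum_{j<h}\lambda_i^j,\qquad
\mathrm{ave}_\gamma(M)=C\gamma\sum_i\alpha_i\,\mathbf E\frac1{1-\gamma^L\lambda_i}.$$

**Proof** Scale the $\alpha_i$ to integers, and add terms with coefficient $0$ until $k$ is a power of two. Make two copies of loop $i$. The first is entered at $\oplus$ and pays $\alpha_i$ at every visit to $\oplus$. The second is entered at $\ominus$ and pays $-\alpha_i$ at every visit to $\oplus$. The initial state moves to a uniformly chosen copy.

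Under a fixed policy for a loop, the probability $a_j$ of being at $\oplus$ after $j$ rounds satisfies $a_{j+1}=\Pr[\ominus\to\oplus]+\lambda a_j$. So the values of $a_j$ for the two starting hubs differ by $\lambda^j$. The policies on the two copies have the same distribution, and both formulas follow by linearity. ∎

If the two copies of a loop are entered after a delay of $L$ steps, then $h$ is replaced by $h-1$ in that loop's term of the first formula.

We obtain useful ratios from weighted constraints. A *table system* has Boolean variables $y_1,\dots,y_s$ and tables $w_1,\dots,w_c$. Table $w_a$ has a nonempty set $I_a$ of variables and lists a nonnegative integer $w_a(\sigma)$ for each assignment $\sigma$ to $I_a$. Every variable occurs in some table. The *weight* of $y$ is $w(y)=\prod_a w_a(y|_{I_a})$. The *total arity* is $\sum_a|I_a|$; it does not depend on the size of the entries.

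A Boolean circuit gives a table system of linear total arity. Use one variable for each input and gate, a 0/1 table for each gate, and a table forcing acceptance. Unused inputs get all-one tables. Each accepted input then extends to exactly one assignment of weight $1$, and all other assignments have weight $0$.

Fix $B$ such that the entries of each table sum to at most $2^B$. When several systems occur in one reduction, we use the same $B$ for all of them. The *experiment* of a system makes the following independent choices.

- It draws $y$ uniformly.
- For each $a$ it draws $\sigma_a$, which equals $\sigma$ with probability $w_a(\sigma)/2^B$ and is *void* with the remaining probability.

Let $d_a$ be the Hamming distance between $\sigma_a$ and $y|_{I_a}$, or $1$ if $\sigma_a$ is void. The *defect* is $Q=\sum_a d_a$. If the total arity is at most $m$, then $Q\in\{0,\dots,m\}$. For every assignment $y^*$,
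$$\Pr[Q=0\text{ and }y=y^*]=\kappa\,w(y^*),\qquad\text{where }\kappa=2^{-s-cB}.\tag{1}$$

**Lemma 3.2** *Consider a table system of total arity at most $m$, an affine function $\varphi(y)=\varphi_0+\sum_i\varphi_iy_i$, and a number $\rho$. Suppose that $\rho$ and all $\varphi_i$ are rationals of absolute value at most $1/(32m^3)$. In time polynomial in $m$, $B$ and the size of these data, one can construct a loop of period $B+3$ whose ratio is distributed as $\varphi(y)+\rho Q$.*

**Proof** Let $W$ be the least power of two with $W\ge m+2$. Then $W\le4m$ and $s,c\le W-2$. Apart from the hubs and waiting paths, the loop has three kinds of states.

*Switches.* There are $W$ switches. For $1\le i\le s$, switch $i$ moves to $\oplus$ on action $1$ and to $\ominus$ on action $0$. We let $y_i$ be the action chosen there. Switch $0$ always moves to $\oplus$. The remaining switches, including switch $s+1$, always move to $\ominus$.

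*Exits.* Let $\psi$ be an affine function with $\sum_{i=0}^s|\psi_i|\le1/W$. Under either action, the exit $X_\psi$ moves to switch $i$ with probability $1/W+\psi_i$ for $0\le i\le s$. It moves to switch $s+1$ with probability $1/W-\sum_i\psi_i$, and to each other switch with probability $1/W$. The next hub is therefore $\oplus$ with probability $b+\psi(y)$, where $b=(1+\sum_iy_i)/W$.

*Selectors.* For table $a$, divide $\{0,\dots,2^B-1\}$ into intervals of lengths $w_a(\sigma)$ and one interval for the void outcome. The selector is a binary tree with deterministic transitions, whose actions spell a $B$-bit number from its leading bit. Prune the tree as soon as the interval is determined, and pad every path to $B$ steps. Each level has at most one branching state per interval boundary, so the size is polynomial. A policy determines one outcome $\sigma_a$, the same on every visit. Under a uniform policy, $y$ and the $\sigma_a$ are distributed as in the experiment.

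From $\oplus$ the process moves to one of $W$ equally likely branches, each of which reaches an exit after $B$ further steps. For $a\le c$, branch $a$ is selector $a$ and ends in $X_{W\rho d_a}$. Here $d_a$ is viewed, for the selected outcome, as an affine function of $y$. One further branch ends in $X_{W\varphi}$, and the others end in $X_0$. From $\ominus$, a path of $B+1$ steps leads to $X_0$.

The absolute coefficients of $d_a$ sum to at most $2m$. Hence those of every exit function sum to at most $2mW/(32m^3)\le1/W$, as required. Finally,
$$\Pr[\ominus\to\oplus]=b,\qquad \Pr[\oplus\to\oplus]=b+\varphi(y)+\rho Q.$$
∎

High powers of a ratio are dominated by its largest value. This gives the first lower bound.

**Theorem 3.3** *The binary-horizon average problem for two-action MDPs is $\mathrm{P^{NP}}$-hard under many-one reductions.*

**Proof** It is $\mathrm{P^{NP}}$-complete to decide whether a Boolean circuit accepts some $x\in\{0,\dots,2^n-1\}$ and the largest such $x$ is odd [12]. We may make the circuit accept $0$ without changing the answer. Let $x^*$ be the largest accepted input.

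Form two table systems from the circuit by adding a table that forces $x$ to be odd or even, respectively. They have the same $s,c,\kappa$ and total arity $m$. Lemma 3.2 gives loops with ratios $\lambda_{\rm odd}$ and $\lambda_{\rm even}$, both of the form
$$\varepsilon\bigl(x+2^n(m-Q)\bigr),$$
where $\varepsilon$ is the largest power of two that is at most $2^{-n}/(32m^4)$. Apply Lemma 3.1, using each loop twice, the second time with a delay and the opposite sign. Then
$$\mathrm{ave}\bigl(M,1+(h+1)L\bigr)=C\bigl(\mathbf E\lambda_{\rm odd}^h-\mathbf E\lambda_{\rm even}^h\bigr).$$

Put $\Lambda=x^*+2^nm$. By (1), the ratio whose parity matches $x^*$ equals $\varepsilon\Lambda$ with probability $\kappa$. All other outcomes of either experiment give ratios in $[0,\varepsilon(\Lambda-1)]$. For $h=2^n(m+1)(s+cB+1)$ we have $(1-1/\Lambda)^h\le\kappa/2$. Thus the average is positive iff $x^*$ is odd. ∎

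Discounted averages offer no high powers with which to suppress the outcomes that have $Q>0$. Since a fraction sum may be doubly exponentially small, we cancel these outcomes exactly.

**Theorem 3.4** *FracSum many-one reduces to the discounted average problem and to the binary-horizon average problem, both for two-action MDPs.*

**Proof** Let $S$ be the value of a fraction sum of size $n$. By padding, assume that $n$ exceeds a suitable absolute constant.

Multiply the numerator and denominator of each fraction by $\lceil4^n/q(x)\rceil$. The denominator becomes $4^n+u$ with $0\le u<2^n$. Splitting the numerators into units gives
$$S=\sum_{z\in Z_+}\frac1{4^n+u(z)}-\sum_{z\in Z_-}\frac1{4^n+u(z)},$$
where $Z_\pm=\{(x,j):0\le j<\pm p(x)\lceil4^n/q(x)\rceil\}$.

Let $Z$ be one of these two sets. A polynomial-size circuit recognizes $Z$ and computes $u$. So there is a 0/1 table system, of total arity $m_0=n^{O(1)}$, whose assignments of weight $1$ correspond to the elements of $Z$. The bits $u_0,\dots,u_{n-1}$ of $u$ are among its variables. Put
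$$m=m_0+n^2,\qquad D=m(m+1)/2,\qquad v=4^n+u .$$

**Claim 1** *For every $0\le e\le D$, the system can be extended to a polynomial-size system $T_e$ of total arity at most $m$, in which the extensions of each $z\in Z$ have total weight $u(z)^e$.*

With $0^0=1$, the multinomial theorem gives
$$u^e=\sum_{0=e_0\le e_1\le\dots\le e_n=e}\ \prod_{a=0}^{n-1}\binom{e_{a+1}}{e_a}(2^au_a)^{e_{a+1}-e_a}.$$
Represent each of $e_1,\dots,e_{n-1}$ by $\lceil\log_2(D+1)\rceil$ new variables. Add one table for each factor, with entry $0$ when $e_a>e_{a+1}$. These tables have $O(D^2)$ entries of polynomial length. They add $O(n\log n)$ to the total arity, which is at most $n^2$ for large $n$. □

Call $\lambda=\varphi(y)+\rho Q$ *admissible* if it comes from one of the systems $T_e$ and its coefficients are binary fractions of absolute value at most $1/(64m^3)$. Call a number *realizable* if we can write it, in polynomial time, as a rational linear combination of terms $\mathbf E[1/(1-\lambda)]$ with admissible $\lambda$. For large $n$, and for $0\le i\le D$ and $0\le j\le m$, the numbers
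$$\mathbf E\frac1{4^n+j+Q}\qquad\text{and}\qquad\mathbf E\frac1{v+i+jQ}\tag{2}$$
are realizable. Indeed, take $\lambda=-(j+Q)/4^n$ and $\lambda=-(u+i+jQ)/4^n$, respectively.

**Claim 2** *For $0\le e\le D$, the number $\sum_{z\in Z}u^e$ is realizable.*

The rational function
$$\frac{\prod_{i=1}^m(i-Q)}{\prod_{j=0}^m(4^n+j+Q)}$$
vanishes at $Q=1,\dots,m$ and is a known nonzero number at $Q=0$. By partial fractions it is a linear combination of the functions $1/(4^n+j+Q)$. Take expectations in the experiment of $T_e$, and apply (1) and (2). □

Now define
$$R(v)=\int_0^1t^{v-1}\prod_{k=1}^m(1-t^k)\,dt=\sum_{i=0}^D\frac{\beta_i}{v+i},$$
where the integers $\beta_i$ are the coefficients of the product. In particular $\beta_0=1$.

**Claim 3** *For $0\le e\le D$, the number $\sum_{z\in Z}u^eR(v)$ is realizable.*

Expand $\prod_{k=1}^m(\xi-t^k)=\sum_{i,j}c_{ij}t^i\xi^j$, which takes polynomial time. Substituting $\xi=t^Q$ gives
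$$\sum_{i,j}\frac{c_{ij}}{v+i+jQ}=\int_0^1t^{v-1}\prod_{k=1}^m(t^Q-t^k)\,dt .$$
This is $0$ for $Q=1,\dots,m$ and is $R(v)$ for $Q=0$. Again take expectations for $T_e$. □

Since $\beta_0=1$, there is a computable polynomial $U$ of degree less than $D$ such that
$$\frac{D!}{v}=(v+1)(v+2)\cdots(v+D)\,R(v)-U(v).$$
Expand the two polynomials in powers of $u$ and sum over $Z$. Claims 2 and 3 show that $\sum_{z\in Z}1/v$ is realizable. Doing this for both $Z_+$ and $Z_-$, we obtain
$$S=\sum_i\alpha_i\,\mathbf E\frac1{1-\lambda_i}$$
with polynomially many admissible $\lambda_i$. Let $L=B+3$.

For the discounted problem take $\gamma=1-1/(2L)$, so that $\gamma^L\ge1/2$. Lemma 3.2 gives loops with ratios $\gamma^{-L}\lambda_i$. Lemma 3.1 then gives
$$\mathrm{ave}_\gamma(M)=C\gamma S.\tag{3}$$

For the binary-horizon problem use loops with ratios $\lambda_i$, and note that $|\lambda_i|\le1/2$. Add a loop of constant ratio $3/4$ with coefficient $1$, and a loop of constant ratio $0$ with coefficient $-4$. In these two loops $\ominus$ always returns to $\ominus$, and $\oplus$ returns to $\oplus$ with the stated probability. For $h\ge1$,
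$$\mathrm{ave}(M,1+hL)/C=S-4(3/4)^h+\delta,\qquad|\delta|\le2^{1-h}\sum_i|\alpha_i|.$$
Choose $h$, with polynomially many bits, so large that $|\delta|<(3/4)^h$ and $5(3/4)^h<2^{-n2^n}$. The average is then positive iff $S>0$. ∎

## 4 Compressed representations of numbers

A straight-line program can describe an integer with exponentially many digits, whereas the terms of a fraction sum are short. We bridge this gap with residues. The fractional part of $Y/q$ depends only on $Y$ modulo $q$.

Call an integer-valued function $f$ *tame* if $|f(u)|\le2^{2^{\mathrm{poly}(|u|)}}$ and there is a $g\in\mathrm{GapP}$ such that
$$f(u)\equiv g(u,q)\pmod q\qquad\text{for all }u\text{ and all }q\ge1 .$$
The value of a straight-line program is a tame function of the program. Tame functions inherit closure under products and exponential sums from GapP.

The next lemma is coefficient extraction by roots of unity (compare [10, 11]). We need it for all moduli, and as a single GapP function.

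**Lemma 4.1** *The function that maps a straight-line program for $F\in\mathbf Z[t]$ and an index $j$ to the coefficient of $t^j$ in $F$ is tame.*

**Proof** If the program has length $s\ge1$, then $F$ has degree at most $2^s$ and coefficients of absolute value at most $2^{2^s}$. We may assume $j\le2^s$. Put $d=s+1$.

Let $p$ be a prime dividing $q$, let $p^e$ be its largest power dividing $q$, and put $\mu=p^d-1>2^s$. Let $\mathcal G_p$ be the set of monic irreducible polynomials modulo $p$, other than $t$, whose degree divides $d$. We represent them with coefficients in $\{0,\dots,p-1\}$. For $G\in\mathcal G_p$, let $T_G$ be the $p^{de}$-th power of its integer companion matrix. We claim that for $i\ge0$,
$$\sum_{G\in\mathcal G_p}\operatorname{tr}T_G^{\,i}\equiv\begin{cases}\mu&\text{if }\mu\mid i,\\0&\text{otherwise}\end{cases}\pmod{p^e}.\tag{4}$$

Work in the ring of integers of the unramified extension of $\mathbf Q_p$ of degree $d$. By Hensel's lemma every $G$ splits there. The roots of all the $G$ together reduce to each element of $\mathbf F_{p^d}^*$ exactly once, and so do the $\mu$-th roots of unity. If a root $\alpha$ is congruent modulo $p$ to the root of unity $\zeta$, then
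$$\alpha^{p^{de}}\equiv\zeta^{p^{de}}=\zeta\pmod{p^e}.$$
The left side of (4) is therefore congruent to $\sum_{\zeta^\mu=1}\zeta^i$, which proves (4).

Choose $c_p$ congruent to $\mu^{-1}$ modulo $p^e$ and to $0$ modulo $q/p^e$. By (4) and the Chinese remainder theorem, the desired coefficient is congruent modulo $q$ to
$$\sum_{p\mid q}\ \sum_{G\in\mathcal G_p}\Bigl(c_p\operatorname{tr}\bigl(F(T_G)\,T_G^{\,\mu-j}\bigr)\bmod q\Bigr).$$
The pairs $(p,G)$ have polynomial length. They can be recognized in polynomial time, using a primality test [2] and the usual gcd test for irreducibility. Each summand is computed by repeated squaring and by running the program on matrices modulo $q$. So the sum is in GapP. ∎

**Theorem 4.2** *For every tame $f$, the sign of $f(u)$ and any given bit of $|f(u)|$ can be computed in polynomial time with an oracle for FracSum.*

**Proof** Let $Y=f(u)$, with $|Y|\le2^{2^a}$ for some $a$ polynomial in $|u|$. It suffices to compute $\lfloor Y/2^k\rfloor\bmod2$ for a given $k$. For $2^k>|Y|$ this tells whether $Y<0$, and the procedure also applies to $-f$.

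Put $K=k+2$, and let $N$ be the least power of two with $N\ge2^a+k+5$. We replace division by $2^K$ with an integral. Define
$$\omega(t)=(2N+1)\binom{2N}{N}t^N(1-t)^N,\qquad P(t)=\frac{1-(1-2t)^{2N}}2 .$$
The polynomial $P$ has integer coefficients and a short program, because
$$P(t)=t\prod_{i=0}^{\log_2N}\bigl(1+(1-2t)^{2^i}\bigr).$$

**Claim 4** $\ \bigl|\int_0^1\omega P^K\,dt-2^{-K}\bigr|\le2^{-N}$.

By the beta integral, $\omega$ is a probability density on $[0,1]$. Write $\tau=(1-2t)^2\in[0,1]$. Then $\omega\le(2N+1)(1-\tau)^N$, and
$$0\le2^{-K}-P^K=2^{-K}\bigl(1-(1-\tau^N)^K\bigr)\le K2^{-K}\tau^N\le\tau^N .$$
Since $\tau(1-\tau)\le1/4$, the error is at most $(2N+1)4^{-N}\le2^{-N}$. □

Let $\theta=(2Y+1)\int_0^1\omega P^K\,dt$. By Claim 4, $2\theta$ is within $2^{-k-2}$ of $(2Y+1)/2^{k+1}$. The latter number has integer part $\lfloor Y/2^k\rfloor$ and is at distance at least $2^{-k-1}$ from every integer. Hence
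$$\lfloor2\theta\rfloor=\lfloor Y/2^k\rfloor .$$

Integrating term by term gives $\theta=\sum_jA_j/(j+1)$, where $A_j$ is the coefficient of $t^j$ in $(2Y+1)\omega P^K$. The indices $j\le2N(K+1)$ have polynomial length. The number $A_j$ is the product of $2Y+1$, of $2N+1$, of a coefficient of $(1+t)^{2N}$, and of a coefficient of $t^N(1-t)^NP^K$. By Lemma 4.1 it is a tame function of $(u,k,j)$.

Replace each $A_j$ by a GapP value congruent to it modulo $j+1$, and expand that value into its defining sum. The result is a polynomial-size fraction sum whose value $S$ satisfies $S-\theta\in\mathbf Z$. Thus $\lfloor2S\rfloor\equiv\lfloor2\theta\rfloor\pmod 2$. Finally, $|S|$ is only singly exponential, so binary search with the oracle finds $\lfloor2S\rfloor$. ∎

**Theorem 4.3** *The following problems are Turing equivalent, and PosSLP and BitSLP Turing reduce to each of them.*

1. *The discounted average problem, for POMDPs or for two-action MDPs.*
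2. *The binary-horizon average problem, for POMDPs or for two-action MDPs.*
3. *FracSum.*
4. *SumSLP.*

**Proof** By Theorem 3.4, FracSum reduces to all the average problems. The discounted performance of a given policy is computed by solving a linear system, so the discounted problems reduce to FracSum.

For a finite horizon $H$, let $P_\pi$ and $r_\pi$ be the transition matrix and reward vector of policy $\pi$. Let $\Delta$ be a positive common denominator of all transition probabilities, and put
$$A_\pi=\Delta\begin{pmatrix}P_\pi&r_\pi\\0&1\end{pmatrix}.$$
The entry of $A_\pi^H$ in the row of the initial state and the last column is $\Delta^H$ times the performance of $\pi$. Repeated squaring computes it modulo any $q$. Its sum over all policies is therefore tame, and Theorem 4.2 reduces the binary-horizon problems to FracSum.

With two actions, the entries of $A_\pi$ are affine in the policy bits. Repeated squaring then also gives a reduction to SumSLP. Finally, SumSLP, PosSLP and BitSLP reduce to FracSum by Theorem 4.2. ∎

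The same tools show why one cannot decide the discounted problem by rounding each performance to polynomially many bits.

**Corollary 4.4** *For all large $n$ there are a two-action MDP $M$ and a discount factor $\gamma$, of total size polynomial in $n$, with $0<\mathrm{ave}_\gamma(M)<2^{-2^n}$.*

**Proof** For $N=2^n$, the integral $\int_0^1t^N(1-t)^N\,dt$ lies in $(0,4^{-N}]$. As in the proof of Theorem 4.2, it differs by an integer from a fraction sum of polynomial size. That integer has polynomial length, so we can absorb it into the sum. Now apply (3), in which $C\le2^{\mathrm{poly}(n)}$. ∎

## 5 Limits to hardness

Can these lower bounds be raised to $\mathrm{PP^{PP}}$ or to PSPACE? They cannot, unless the class in question collapses to $\mathrm{BPP^{PP}}$.

**Theorem 5.1** *All problems in Theorem 4.3 are in $\mathrm{BPP^{PP}}$.*

**Proof** The class is closed under Turing reductions, so it suffices to treat a fraction sum $S$ of size $n\ge1$. Define
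$$J_k=\sum_x\bigl\lfloor2^kp(x)/q(x)\bigr\rfloor,\qquad\text{so that}\quad|J_k-2^kS|\le2^n .$$
Put $\Theta=4^n$ and $k^*=n2^n+2n+1$. Call $k$ *low* if $|J_k|\le\Theta$.

The index $0$ is low. If $S=0$, every index is low. If $S\ne0$, then $|2^{k^*}S|\ge2\Theta$, so $k^*$ is not low. In that case bisection finds a low $k$ such that $k+1$ is not low. This needs no monotonicity: we keep a low left endpoint and a right endpoint that is not low. For the resulting $k$,
$$\Theta<|J_{k+1}|\le2(\Theta+2^n)+2^n\le5\Theta ,$$
and $J_{k+1}$ has the sign of $S$.

We carry out this search modulo a random prime $\ell>10\Theta$. We have
$$\bigl\lfloor2^kp/q\bigr\rfloor\equiv\bigl\lfloor(2^kp\bmod q\ell)/q\bigr\rfloor\pmod\ell ,$$
and the right side is computable in polynomial time. Hence a PP oracle yields the residue of $J_k$ in $(-\ell/2,\ell/2)$. Declare $k$ low if this residue has absolute value at most $\Theta$.

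A declaration can be wrong only if $\ell$ divides a nonzero integer $J_k-i$ with $0\le k\le k^*$ and $|i|\le\Theta$. There are $2^{O(n)}$ such integers, each with $2^{O(n)}$ bits. So only $2^{O(n)}$ primes are bad. For a large enough constant $c$, sampling finds a good prime with $cn$ bits with probability at least $2/3$. With a good prime all declarations are correct, and the final residue equals $J_{k+1}$ because $\ell>10\Theta$. ∎

Since FracSum is PP-hard and BitSLP is #P-hard [4], we obtain the following.

**Corollary 5.2** *PosSLP and BitSLP are in $\mathrm{BPP^{PP}}$. Under randomized Turing reductions, BitSLP and both long-horizon average problems are equivalent to #P.*

## 6 Conclusion

The PP bound for the stationary policy average does not extend to binary horizons unless $\mathrm{P^{NP}}\subseteq\mathrm{PP}$, even for fully-observable processes. For binary and for discounted horizons, the problem is Turing equivalent to SumSLP, regardless of observability. A random prime and a counting oracle suffice to solve it.

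Three questions remain open. We do not know whether the discounted problem is also many-one hard for $\mathrm{P^{NP}}$. We do not know whether Theorem 3.4 holds for a fixed discount factor. Nor do we know whether the randomness in Theorem 5.1 can be removed; by Theorem 4.3, this would put PosSLP and BitSLP in $\mathrm{P^{PP}}$.

## References

[1] D. Abel, C. Allen, D. Arumugam, D. E. Hershkowitz, M. L. Littman, and L. L. S. Wong. Bad-policy density: a measure of reinforcement learning hardness. arXiv:2110.03424, 2021.

[2] M. Agrawal, N. Kayal, and N. Saxena. PRIMES is in P. *Annals of Mathematics*, 160, 2004.

[3] E. Allender, N. Balaji, and S. Datta. Low-depth uniform threshold circuits and the bit-complexity of straight line programs. In *Proc. MFCS*, 2014.

[4] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5), 2009.

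[5] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proc. ICALP*, 2019.

[6] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[7] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

[8] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1), 1994.

[9] Le Baron O. Ferguson. *Approximation by Polynomials with Integral Coefficients.* American Mathematical Society, 1980.

[10] N. Kayal and C. Saha. On the sum of square roots of polynomials and related problems. *ACM Transactions on Computation Theory*, 4(4), 2012.

[11] P. Koiran and S. Perifel. The complexity of two problems on arithmetic circuits. *Theoretical Computer Science*, 389, 2007.

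[12] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3), 1988.

[13] A. Meiburg. $\exists\mathbb R\subseteq\mathrm{CH}$. Preprint, 2026. Cited from memory; no proof here depends on it.

[14] M. Mundhenk, J. Goldsmith, and C. Lusena. Good policies for partially-observable Markov decision processes are hard to find. Manuscript, March 1997.

[15] M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 89(2), 1982.

[16] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, 1993.

[17] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3), 1979.
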